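# Deciding Whether Markov Equivalent DAGs with Background Knowledge Can Be Enumerated by Single Edge Reversals Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed acyclic graphs (DAGs) of a Markov equivalence class that agree with given background knowledge are the consistent extensions of a partially directed acyclic graph (PDAG). Wienöbst, Luttermann, Bannach, and Liśkiewicz (2023) showed that they can always be listed with structural Hamming distance at most three between successive DAGs. We ask whether this worst-case guarantee can be refined to the optimal distance for each input. We prove that deciding whether a given PDAG admits distance one is NEXP-complete, even for maximally oriented PDAGs with a chordal skeleton and no v-structures. Hence, without any complexity assumption, the problem has no polynomial-time algorithm and lies in neither NP nor coNP. Unless PSPACE = NEXP, such listings may also exist without being producible by any procedure of polynomial size and memory, even one tailored to the input. The reduction uses background knowledge and does not cover full equivalence classes.

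## 1 Introduction

Observational data usually determine a causal DAG only up to its *Markov equivalence class* (MEC). If some edge directions are known in advance, the remaining candidates are the consistent extensions of a PDAG. Many tasks in causal analysis inspect these candidates one after another, and it is then desirable that each DAG differs little from its predecessor.

Wienöbst et al. (2023) proved that the consistent extensions of every PDAG can be ordered with *structural Hamming distance* (SHD) at most three between successive DAGs. They combine the transformational characterization of Chickering (1995) with a property of connected graphs that goes back to Sekanina (1960). They also give a class for which distance two is impossible. This settles the worst case, but many inputs allow better. For example, the DAGs on a complete graph correspond to permutations and can be listed with one reversal per step. We call such a listing a *Gray code*. One would like to read off from a PDAG whether it has one.

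The main result of this paper is that no efficient criterion exists: the problem is NEXP-complete. In terms of complexity classes, one cannot improve on writing down the whole class and guessing an order. The resulting lower bound is unconditional. It also rules out a characterization by polynomial-size obstructions that can be checked in polynomial time.

Positive results are known for related families. All acyclic orientations of a chordal graph, with v-structures allowed, have a Gray code (Savage, Squire, and West 1993). For other graphs there is a parity obstruction, studied recently by Mühlherr and Poullot (2026). The extensions of a PDAG with complete skeleton are the linear extensions of a poset, and these can be listed with distance two (Pruesse and Ruskey 1994). Bernstein and Tetali (2017) describe the graph of single reversals on an MEC and study its random walk.

On the negative side, counting consistent extensions is #P-complete (Wienöbst, Bannach, and Liśkiewicz 2021). The closest hardness results for orderings that we know of allow an arbitrary selection of objects. Merino, Namrata, and Williams (2024) prove NP-completeness of Gray code existence for explicitly listed subsets of various families. Papadimitriou and Yannakakis (1986) prove NEXP-completeness of Hamiltonicity for graphs given by circuits. A PDAG offers no such freedom, since any two of its extensions are joined by a sequence of extensions that reverses only the edges on which they differ.

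Our proof recovers this freedom. In Section 3, we encode a tiling problem in the minimum number of paths needed to cover a selected set of extensions. In Sections 4 and 5, we add parts with a large surplus of one parity. They force the unwanted extensions to contribute a known amount to this number. In Section 6, we turn the path cover problem into the existence of a Gray code.

## 2 Preliminaries

A PDAG is a graph with directed and undirected edges and no directed cycle. We write $n$ and $m$ for its numbers of vertices and edges, $\mathit{Pa}(u)$ for the parents of $u$, and $S+u$ for $S\cup\{u\}$. A *v-structure* is an induced subgraph $a\to b\leftarrow c$. A *consistent extension*, or just *extension*, of a PDAG $G$ is a DAG that has the skeleton and v-structures of $G$ and keeps its directed edges. The rules of Meek (1995) turn an extendable PDAG in polynomial time into a *maximally oriented* PDAG (MPDAG) with the same extensions.

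All PDAGs that we construct have no v-structures. Their extensions are the acyclic orientations that keep the directed edges and in which every parent set is a clique.

The SHD of two extensions is the number of edges on which they differ. The *flip graph* $F(G)$ has the extensions as *nodes*, with two adjacent if their SHD is one. A Gray code is a Hamilton path of $F(G)$, and a *cyclic* Gray code is a Hamilton cycle.

**Fact 1** (Chickering 1995; see Wienöbst et al. 2023 for PDAGs). *Any two extensions of $G$ are joined by a path in $F(G)$ that reverses only edges on which they differ.*

Flip graphs are bipartite. In a bipartite graph $H$, we give the nodes colors $\chi(x)=\pm1$, with different colors on adjacent nodes. For a node set or subgraph $U$, let $\chi(U)$ be its color sum and $|U|$ its number of nodes.

A *path cover* is a partition of the nodes into paths. It is *proper* if every path has at least two nodes. Let $\mathrm{pc}(H)$ be the minimum number of paths in a path cover. A path has color sum $0$ or $\pm1$, and deleting a node creates at most one more path. Thus, for every node set $W$,

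$$\mathrm{pc}(H)\ge|\chi(H)|,\qquad \mathrm{pc}(H)\ge \mathrm{pc}(H-W)-|W|. \tag{1}$$

Considering each path separately also shows that the set $\Gamma$ of ends of a proper path cover satisfies

$$\chi(\Gamma)=2\chi(H). \tag{2}$$

We write $\square$ for the Cartesian product. A *grid* is a product of two paths.

**Fact 2** (Itai, Papadimitriou, and Szwarcfiter 1982). *Let $H$ be a grid with at least four rows and four columns. Distinct nodes $x,y$ are the ends of a Hamilton path iff $\chi(x)+\chi(y)=2\chi(H)$.*

NEXP is the class of problems solvable nondeterministically in time $2^{\mathrm{poly}}$. All reductions are polynomial-time many-one reductions. We start from a standard tiling problem.

**Fact 3** (see Fürer 1984; van Emde Boas 1997). *The following problem is NEXP-complete. Given a finite set of tiles, the allowed horizontal and vertical pairs, and a sequence of $r$ tiles, decide whether the $2^r\times2^r$ square has a tiling whose first row begins with this sequence.*

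## 3 Encoding Tilings by Selected Extensions

For $x\in\{0,1\}^k$, let $x^i$ be $x$ with bit $i$ flipped. A *subcube* fixes some coordinates and leaves the others free. It is written as a string over $\{0,1,*\}$.

**Definition 1.** A *rule* $(\sigma,i,j,X)$ consists of a label $\sigma\in\{0,1,2\}$, two possibly equal *directions* $i,j$, and a subcube $X$ in which $i$ and $j$ are free. Its *faces* are the sets $\{x,x^i,x^j,(x^i)^j\}$ with $x\in X$. A *solution* of a list of rules is a map $y\colon\{0,1\}^k\to\{0,1,2\}$ such that every face of every rule contains a point with that rule's label.

**Lemma 1.** *Deciding whether a list of rules has a solution is NEXP-hard.*

The proof is in Appendix A.1. From now on, fix a list of $\rho\ge1$ rules. We append three coordinates that are free in every rule and are not directions, and let $k$ be the new dimension. The cube then splits into eight *parts*, each a copy of the original instance.

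We first define a tree $T$. Let $\lambda=2\rho+1$. From a center $v_0$, grow three *legs* $v_0,v^\sigma_1,\dots,v^\sigma_{2\lambda+1}$, one for each label $\sigma$, and attach a leaf to every $v^\sigma_a$ with $a\ge1$. The leg edge from index $a$ to $a+1$ is *even* or *odd* according to $a$.

If the $h$-th rule is $(\sigma,i,j,X)$, its *rule edge* is $v^\sigma_{4h}v^\sigma_{4h+1}$. The leaves at the two ends of this edge are called *ports*. Both have *domain* $X$, one has direction $i$, and the other has direction $j$.

The PDAG $G_0$ consists of $T$, a clique $K$, and all edges between them. The clique contains two vertices $g,e$ and *blocks* $K_i=\{a_i,b_i,c_i\}$ for $1\le i\le k$. We direct the edges from $K_i$ to $K_j$ for $i<j$, and from $K$ to every vertex of $T$ that is not a port. All other edges are undirected.

A *word* is an ordering of $K+t$, for some $t\in T$, that respects the directed edges. It defines an extension: orient $K+t$ by the word, orient $T$ away from $t$, and direct the remaining edges from $K$ to $T$.

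Every extension arises from exactly one word. Indeed, each vertex of $T$ has at most one parent in $T$, so $T$ has a unique source $t$. A port other than $t$ is a child of a non-port, so by acyclicity it comes after all of $K$. Two words are adjacent in $F(G_0)$ iff they differ by swapping consecutive letters, or by replacing a last letter $t\in T$ with a neighbor in $T$.

A *prefix set* is the set of letters of a prefix of some word. Since the blocks are ordered, there are only polynomially many prefix sets. They are all cliques.

For $x\in\{0,1\}^k$, let $w(x)$ list the blocks in order, followed by $e$. Block $i$ reads $a_ib_ic_i$ if $x_i=0$ and $c_ib_ia_i$ if $x_i=1$. Let $\mathcal P(X)$ consist of the letter sets of all prefixes of the strings $w(x)$ with $x\in X$, including the empty prefix.

**Definition 2.** The following prefix sets are *good*, and all others are *bad*.

1. The empty set, the sets $P+g$ with $P\in\mathcal P(\{0,1\}^k)$, and the sets $K+t$ with $t\in T$.
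2. For each port $z$ with direction $i$ and domain $X$, and each $P\in\mathcal P(X)$: the set $P+g+z$, and also $P+z$ if $|P|\le3i$.
3. For each port $z$ with direction $i$: the set $K_1\cup\dots\cup K_{i-1}\cup\{a_i,c_i,z\}$.

Let $R$ be the subgraph of $F(G_0)$ induced by the words whose prefix sets are all good.

**Lemma 2.** *The graph $R$ consists of copies $T_x$ of $T$, for $x\in\{0,1\}^k$, and the following internally disjoint paths for every port $z$ with direction $i$ and domain $X$.*

1. *If $x\in X$, one path, called a wire, joins the copies of $z$ in $T_x$ and $T_{x^i}$.*
2. *If $x\notin X$, a pendant path starts at the copy of $z$ in $T_x$.*

*Proof.* The words of $R$ that end in their tree letter are the words $g\,w(x)\,t$. They form the copies $T_x$. Every other word of $R$ contains a port $z$ and begins with $g$ or $z$.

If it begins with $g$, it is obtained from $g\,w(x)$ by inserting $z$ after a prefix of $w(x)$. The letter sets of this prefix and of all longer ones must belong to $\mathcal P(X)$. For fixed $x$, these words form a path along which $z$ moves to the left. The path reaches $g\,z\,w(x)$ iff $x\in X$.

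If the word begins with $z$ and avoids the set in item 3, it is obtained from $z\,w(x)$, with $x\in X$, by inserting $g$ after at most $3i$ letters of $w(x)$. These words continue the path, with $g$ moving to the right until it stands directly after block $i$.

If the word uses the set in item 3, then block $i$ reads $a_ic_ib_i$ or $c_ia_ib_i$, the letter $g$ follows directly, and the other blocks agree with $X$. These words join the paths for $x$ and $x^i$ through

$$a_ib_ic_i,\quad a_ic_ib_i,\quad c_ia_ib_i,\quad c_ib_ia_i .$$

No other two of the listed words are adjacent. ∎

Put $\theta_0=(3\lambda+2)2^k-\sum|X|$, where the sum is over all rules.

**Lemma 3.** *If the rules have a solution, then $R$ has a proper path cover with $\theta_0$ paths. Otherwise, $\mathrm{pc}(R)\ge\theta_0+8$.*

*Proof.* There are $\sum|X|$ wires. Hence the number of nodes of $R$ minus its number of edges is $2^k-\sum|X|$. A path cover therefore has $\theta_0+\delta$ paths iff it omits $(3\lambda+1)2^k+\delta$ edges. Each face of a rule gives a *face cycle* in $R$. It consists of the rule edge and the two port edges in each $T_x$ with $x$ in the face, together with the wires between these ports.

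Let $y$ be a solution. In $T_x$, omit the $\lambda+1$ even edges of leg $y(x)$ and the $\lambda$ odd edges of each other leg. All degrees are now one or two. A path that enters $T_x$ at a port uses one leg edge and then reaches another leaf. That leaf is a port only if the leg edge is a rule edge. Thus any remaining cycle is a face cycle. Since rule edges are even and $y$ is a solution, every face cycle has lost an edge.

Conversely, consider any path cover. In each leg of each $T_x$, the nodes $v^\sigma_1,\dots,v^\sigma_{2\lambda}$ have degree three. So at least $\lambda$ omitted edges are incident to them, with equality only if these are exactly the odd edges. Call the leg *special* if there are more. The edges counted for different legs are distinct. Each $T_x$ has a special leg, because an edge at $v_0$ is omitted.

Suppose the cover has fewer than $\theta_0+8$ paths. Then, in one of the eight parts, exactly $(3\lambda+1)2^{k-3}$ edges are omitted. In this part, no wire edge is omitted and each $T_x$ has exactly one special leg, whose label we call $y(x)$. Each face cycle loses a rule edge or a port edge in some $T_x$, which makes the leg of that rule special. Thus $y$ solves the original instance. ∎

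## 4 Gadgets from Background Knowledge

It remains to deal with the extensions outside $R$. For this purpose, we attach graphs of exponential size to the flip graph.

**Definition 3.** *Gadgets* are the rooted graphs obtained from the single node $\bullet$ by two operations.

- $A\vee B$ identifies the roots of $A$ and $B$.
- $A\star B$ joins a new root to the node (root, root) of $A\,\square\,B$.

The *length* of a gadget is the number of operations in its expression. Its *weight* $\omega(A)$ is its color sum when the root has color $+1$.

We have $\omega(A\vee B)=\omega(A)+\omega(B)-1$ and $\omega(A\star B)=1-\omega(A)\omega(B)$. A *handle* of a PDAG is a pair $(S,u)$ such that $u\notin S$ and $S+u$ is a clique.

**Lemma 4.** *Let $G$ be a PDAG with chordal skeleton and no v-structures. Assign gadgets to some handles, and $\bullet$ to the others. In time polynomial in the size of $G$ and the total length, one can construct a PDAG of the same kind with the following flip graph.*

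*The nodes are the pairs $(D,\alpha)$, where $D$ is an extension of $G$ and, for each vertex $u$ of $G$, the coordinate $\alpha_u$ is a node of the gadget at $(\mathit{Pa}_D(u),u)$. An edge of the flip graph does one of two things:*

1. *It moves one coordinate along an edge of its gadget.*
2. *It reverses one edge $uv$ of $D$, where $\alpha_u$ and $\alpha_v$ are roots before and after, and keeps all other coordinates.*

The proof is in Appendix A.2. We use the following gadgets.

- $Z_j$, for $j\in\{0,1,2\}$, is a root with one pendant path of two nodes and $j$ pendant paths of three nodes. Its weight is $1-j$. Its nodes can be partitioned into three-node paths, one of which has the root as an end.
- $I_d$, for $d\in\mathbb Z$, has weight $d$ and length $O(\log(|d|+2))$. To build it, note that the stars with one, two, and three leaves, rooted at the center, have weights $0,-1,-2$. Applying $\star$ with the third maps $\omega$ to $2\omega+1$. Applying $\vee$ with the first maps $\omega$ to $\omega-1$. Starting from $0$ or $-1$, we obtain $d$ digit by digit.
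- $\Pi_0=\bullet$ and $\Pi_{j+1}=(\bullet\star\bullet)\star\Pi_j$. By induction, $\Pi_j$ has $L=2^{j+1}-1$ nodes and a Hamilton path starting at the root. Its weight is therefore $1$.
- An *arm* is a gadget $A_d=\Pi_j\star(\Pi_j\star(\bullet\star I_d))$.

Let $A_d^\circ$ be the arm without its root, and let $H=A_d^\circ\,\square\,Q$ for a connected bipartite graph $Q$. The *entry* over $q\in Q$ is the node $(a,q)$, where $a$ is the unique neighbor of the deleted root. If this entry has the color of $q$, the weight formulas give

$$\chi(H)=d\,\chi(Q). \tag{3}$$

The arm is *large enough for $Q$* if $L\ge70|I_d|^2|Q|^2$. This requires only length $O(\log(|d|+2)+\log|Q|)$.

Hamilton cycles in products with a long cycle or path have been studied by Batagelj and Pisanski (1982), Kao and Weng (2020), and Hrastnik Ladinek, Paj Erker, and Špacapan (2026). We need a statement with prescribed ends. It says that, in a large arm, condition (2) is the only obstruction.

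**Lemma 5.** *Let $H=A_d^\circ\,\square\,Q$, with the arm large enough for $Q$. Let $\Gamma$ be a set of entries, $f\ge0$ an integer, and $\varepsilon=\pm1$, such that $|\Gamma|+f>0$ and*

$$\chi(\Gamma)+\varepsilon f=2\chi(H).$$

*Let $M$ be a set of disjoint pairs from $\Gamma$. Then $H$ has a path cover with the following properties.*

1. *Every path has at least 16 nodes, and the ends are $\Gamma$ and $f$ further nodes.*
2. *If $f=0$ and $M$ covers $\Gamma$, adding the pairs of $M$ as edges gives a single cycle. Otherwise, adding them creates no cycle.*

*Proof.* Order $\Pi_j$ along its Hamilton path. This partitions $H$ into grids. There is an $L\times L$ *square* for each node of $I_d\,\square\,Q$. There is also an $L\times(L+1)$ *gate* for each $q\in Q$, whose additional line contains the entry over $q$.

Take a spanning tree of $I_d\,\square\,Q$ and attach the gate of $q$ as a leaf to (root, $q$). In two grids adjacent in this tree, the nodes at equal positions of $\{1,\dots,L\}^2$ are adjacent in $H$. We first plan which edges to use between grids, fixing only the colors of their endpoints. Positions are chosen afterward.

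*Planning a tour.* Assign $f$ ends of color $\varepsilon$ to one square. Together with $\Gamma$, this gives an even number of ends. Extend $M$ to a pairing of all of them.

For a grid $C$, let $b(C)$ be $2\chi(C)$ minus the color sum of its ends. These numbers sum to zero. For a tree edge $CC'$, let $\varphi$ be the sum of $b$ on the side of $C$. If $\varphi\ne0$, plan $|\varphi|$ *links* between $C$ and $C'$, whose endpoints in $C$ have the sign of $\varphi$ as their color. If $\varphi=0$, plan two links whose endpoints in $C$ have different colors. The prescription is the same when viewed from $C'$.

Call ends and link endpoints *sockets*. The sockets in each grid $C$ have color sum $2\chi(C)$, so their number is even. Hence the connected multigraph on the grids formed by the links and pairs has an Euler tour. The tour groups the sockets of each grid into *visits* of two sockets. A gate has color sum zero and exactly one visit, whose sockets have different colors.

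Let $\nu=|I_d||Q|$. Then $|\Gamma|\le\nu$, $f\le3\nu$, and $\sum|b(C)|\le6\nu$. There are fewer than $2\nu$ tree edges and at most $2\nu$ pairs. So there are at most $14\nu^2$ visits.

*Giving each visit a band.* Consider a square with corner color $\kappa$, which is also its color sum. The visits with two sockets of color $\kappa$ outnumber those with two sockets of color $-\kappa$ by exactly one. List these visits alternately, beginning and ending with color $\kappa$, and then list the mixed visits.

Cut the square into consecutive bands in this order, of width five for the one-colored visits and width four for the mixed ones. The total width is odd and at most $L$, so we can widen the last band by an even amount to fill the square. The color sum of each band is half that of its two sockets. Use bands of rows if $\kappa=1$ and bands of columns if $\kappa=-1$. Each gate is a single band.

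*Placing the sockets.* Adjacent squares have opposite corner colors. So any two bands in adjacent grids share a $4\times4$ array of positions, eight of each color. Place the links one by one at shared positions of the planned color, avoiding the at most two sockets already placed in the two bands. Then place the $f$ further ends at unused nodes of color $\varepsilon$ in their bands.

By Fact 2, every band has a Hamilton path between its sockets. These paths, the links, and the pairs form one cycle through all nodes of $H$. Removing the pairs gives the required cover. ∎

## 5 Accounting for the Remaining Extensions

For every bad prefix set $S$, add to $G_0$ four vertices, the *probes* of $S$. Each is joined to exactly the vertices of $S$, by undirected edges. Call the result $G_1$. In an extension of $G_1$, a probe is *idle* if it is a sink and *active* otherwise.

An active probe $s$ of $S$ is a parent of the last vertex $u$ of the clique $S$. So all parents of $u$ in $G_0$ lie in $S$. As $S$ contains at most one tree vertex, $u$ is a letter of the word, and $S$ is the set of letters up to $u$. The children of $s$ thus form an *interval* of the word that ends at position $|S|$. We say that $s$ *covers* these letters. Different probes are nonadjacent, so their intervals are disjoint.

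Conversely, every word with such disjoint intervals gives an extension. The parents of a letter are the earlier letters and the probe covering it, if any.

For a bad set $P$, define a letter $\mathrm{next}(P)$ as follows. It is $e$ if $e\notin P$. Otherwise, it is a fixed port if $P$ contains no tree vertex. In the remaining case, it is any letter that extends $P$ to a prefix set. The only good sets containing $e$ are $K$ and the sets $K+t$, and $K\setminus\{e\}$ is good. It follows that repeatedly adding $\mathrm{next}$ to a bad set passes only through bad sets until the word is complete.

For every bad set $S$, fix an order $\pi_S$ in which $S$ occurs as a prefix. A *step* of $\pi_S$ is a pair $(P,u)$, where $P$ is the set of letters before $u$. We apply Lemma 4 to $G_1$ with the following gadgets.

1. If $P$ is bad, $P+u$ is a prefix set, and $u\ne\mathrm{next}(P)$, attach $Z_1$ at $(P,u)$.
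2. Let $s$ be a probe of $S$, and let $P\subsetneq P+u\subseteq S$ be prefix sets. At $(P+s,u)$, attach $Z_0$ if $(P,u)$ is a step of $\pi_S$, and $Z_1$ otherwise. As an exception, two of the four probes get $Z_2$ at the last step of $\pi_S$.
3. For every probe $s$, attach an arm $A_{d_s}$ at $(\emptyset,s)$. Its parameters are chosen below.

Let $G_2$ be the resulting PDAG and $F=F(G_2)$. Let $F^-$ be the subgraph in which all arm coordinates are roots. It is the flip graph of the PDAG obtained from items 1 and 2 alone.

Fix an extension $D_0$ of $G_1$ in which all probes are idle and the tree letter is last. We color $(D,\alpha)$ by $(-1)^{\mathrm{shd}(D,D_0)}\prod_u\chi(\alpha_u)$, where roots have color $+1$.

**Definition 4.** The *head* of a node of $F$ is the part of its word before the first interval, or the whole word if no probe is active. The node is a *wall* if some prefix of the head, possibly the whole head, has a bad letter set. Let $W$ be the set of walls. Let $B_s$ be the set of non-walls whose first interval belongs to $s$.

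An uncovered letter that follows a good prefix set carries the gadget $\bullet$. Hence the non-walls without an active probe induce exactly $R$. Also, $W\subseteq F^-$, since a non-root arm coordinate implies an empty head.

**Lemma 6.** *No edge of $F$ joins two different sets among $R$ and the sets $B_s$.*

*Proof.* The order of the intervals is determined by the sizes of the sets of the active probes. An edge between two of the stated sets must therefore activate a probe $s$, say of $S$, whose interval then comes first. The word and the other intervals are unchanged. At the endpoint where $s$ is idle, $S$ is thus a prefix set of the head. So this endpoint is a wall, a contradiction. ∎

Let $Q_s$ be the subgraph of $F^-$ in which $s$ has no parents. Then $B_s$ is the disjoint union of $B_s^-=B_s\cap F^-$, which contains $Q_s$, and $H_s=A_{d_s}^\circ\,\square\,Q_s$. Each node of $Q_s$ is adjacent to the entry over it.

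**Lemma 7.** *The graph $Q_s$ is connected, and $\chi(Q_s)=\pm1$.*

*Proof.* All nodes of $Q_s$ agree on the edges at $s$, so Fact 1 gives connectivity.

Summing over the coordinates first, we can write $\chi(Q_s)$ as a sum over the extensions $D$ of $G_1$ in which $s$ has no parents. The term of $D$ is $(-1)^{\mathrm{shd}(D,D_0)}$ times the product of the weights of the gadgets at its letters.

Split the four probes of each bad set into two pairs, each containing one probe that uses $Z_2$. If $D$ has a second active probe, replace that probe by its partner. This is an involution that preserves the distance to $D_0$. It changes the sign of the weight at the last letter of that interval and preserves all other weights. So these terms cancel.

Now suppose that only $s$ is active, and let $S$ be its set. The word must begin with $\pi_S$ and then follow $\mathrm{next}$, since the first deviation would meet a gadget $Z_1$ of weight zero. Exactly one term remains, and it is $\pm1$. ∎

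Let $x$ be a wall whose first bad prefix set is $S$, and let $s$ be a probe of $S$. Let $x_s$ be obtained by letting $s$ cover just the last letter of $S$, with the root as that letter's coordinate. This letter carries $\bullet$ in $x$, so $x_s$ is a neighbor of $x$. It lies in $B_s^-$, and it determines $x$.

**Lemma 8.** *The set $B_s^-$ can be partitioned into grids with three rows, called strips, whose first columns lie in $Q_s$. Each strip contains at most one node of the form $x_s$. Such a node lies in the last column and in an outer row.*

*Proof.* In a node of $B_s^-$ with nonempty head, the last letter of the head carries $\bullet$. We can extend the interval of $s$ over this letter, giving it the root as coordinate. This maps the node to a neighbor in $B_s^-$ with a shorter head, and the map is injective. It therefore partitions $B_s^-$ into paths, each with one end in $Q_s$.

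The last letter of the interval is covered throughout such a path. Its coordinate ranges over a gadget $Z_j$ and has no influence on these moves. Partition $Z_j$ into three-node paths, with the root as an end of one of them. This groups the paths into strips. In a node $x_s$, the head has the largest possible length and this coordinate is the root, which gives the remaining claims. ∎

**Lemma 9.** *The sizes and color sums of $F^-$, $W$, $Q_s$, and $B_s^-$ can be computed in polynomial time.*

The proof is a dynamic program, given in Appendix A.3.

We now choose the arms. By (3) and Lemma 7, $\chi(B_s)=\chi(B_s^-)\pm d_s$ with a known sign, so we can prescribe $\chi(B_s)$ freely. For every bad set, prescribe $|F^-|$ for two of its probes and $-|F^-|$ for the other two. Then increase the absolute value for one probe of the appropriate sign, if necessary, so that $\chi(F)=1$. Make each arm large enough for $Q_s$.

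All these numbers have polynomially many bits. Hence we can compute $G_2$, $|F|$, and

$$\theta=\theta_0+\sum_s|\chi(B_s)|-|W|$$

in polynomial time.

**Theorem 1.** *If the rules have a solution, then $F$ has a proper path cover with $\theta$ paths, one of which has at least 16 nodes. Otherwise, $\mathrm{pc}(F)\ge\theta+8$.*

*Proof.* By (1) and Lemma 6,

$$\mathrm{pc}(F)\ge\mathrm{pc}(R)+\sum_s|\chi(B_s)|-|W|.$$

The second claim now follows from Lemma 3.

For the first claim, cover $R$ as in Lemma 3. Let $\varepsilon_s$ be the sign of $\chi(B_s)$. Call a node $x_s$ a *contact* if its color is $\varepsilon_s$, and let $C_s$ be the set of contacts in $B_s$. The four neighbors $x_s$ of a wall $x$ have the same color, so exactly two of them are contacts. Join $x$ to these two.

Next we cover the strips. In a strip with a contact, take the row of the contact as one path, and cover the other two rows by a path with both ends in the first column. In a strip without a contact, follow an outer row to the last column and return to the first column by zigzagging through the other two rows.

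Join each end in a first column to the entry over it. A row consisting only of a contact receives one such edge. Let $\Gamma_s$ be the set of entries used in $H_s$. So far, the chosen edges form disjoint paths, and those outside $R$ have entries as both ends.

The chosen edges within $B_s^-\cup\Gamma_s$ form a proper path cover of this set with ends $C_s\cup\Gamma_s$. By (2),

$$\chi(\Gamma_s)=\varepsilon_s|C_s|-2\chi(B_s^-).$$

Put $f_s=2|\chi(B_s)|-|C_s|$, which is positive because $|C_s|\le|F^-|$. Then $\chi(\Gamma_s)+\varepsilon_sf_s=2\chi(H_s)$.

We now cover the graphs $H_s$ one at a time by Lemma 5. For $M$, we take the pairs of nodes of $\Gamma_s$ that are currently the two ends of one path. Since $f_s>0$, no cycle arises. The result is a proper path cover of $F$ that contains a path with at least 16 nodes. It has $2\theta_0+\sum_sf_s$ ends. Since $\sum_s|C_s|=2|W|$, it has $\theta$ paths. ∎

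## 6 From Path Covers to Gray Codes

**Theorem 2.** *Deciding whether the consistent extensions of a given PDAG have a Gray code is NEXP-complete, and so is the problem for cyclic Gray codes. Both statements hold even for MPDAGs with chordal skeleton and no v-structures.*

*Proof.* There are at most $2^m$ extensions, so we can list them and guess an order in exponential time.

For hardness, we continue the construction. Let $N=|F|$, which is odd since $\chi(F)=1$. Choose $\theta'\in\{\theta+1,\dots,\theta+4\}$ with $\theta'\equiv N\pmod4$, and put $d=(N-\theta')/4$. In both cases of Theorem 1, we have $N\ge\theta+8$, so $d>0$. Let

$$Y=(\bullet\star\bullet)\vee A_d\vee A_d\vee A_{-d}\vee A_{-d},$$

with arms large enough for the graph $F$, which is connected by Fact 1.

Add an isolated vertex $u$ to $G_2$ and attach $Y$ at $(\emptyset,u)$. The resulting PDAG $G_3$ has the flip graph $Y\,\square\,F$. It consists of a *root layer* and a *leaf layer*, both copies of $F$, and four *arm parts* $A_{\pm d}^\circ\,\square\,F$.

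Suppose the rules have no solution. Deleting the root layer and applying (1), (3), and Theorem 1 gives

$$\mathrm{pc}(Y\,\square\,F)\ge\mathrm{pc}(F)+4d-N=\mathrm{pc}(F)-\theta'\ge4 .$$

So there is no Hamilton path.

Now suppose the rules have a solution. Take the cover from Theorem 1 and split off $\theta'-\theta$ two-node paths from its long path. This gives a proper cover of $F$ with $\theta'$ paths. It contains a two-node path and has inner nodes of both colors. By (2), it has $\theta'+1$ ends of color $+1$ and $\theta'-1$ ends of color $-1$, and both numbers are even. Place this cover in the leaf layer.

Assign the two arms $A_d$ to the nodes of $F$ of color $+1$, and the two arms $A_{-d}$ to those of color $-1$. For each $x\in F$, give its copy in the root layer two edges as follows.

- If $x$ is an inner node of the cover, join the copy to the entries over $x$ in both assigned arm parts.
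- If $x$ is an end, join the copy to the leaf layer and to the entry over $x$ in one assigned arm part. Divide the ends of each color equally between the two arms.

Each arm part is met in

$$\frac{N\pm1}{2}-\frac{\theta'\pm1}{2}=2d$$

entries. By (3), they satisfy the hypothesis of Lemma 5 with $f=0$. Covering the four arm parts accordingly gives a partition of $Y\,\square\,F$ into cycles.

We now reroute each arm part in turn. Remove the chosen edges inside it. The remaining paths pair up its used entries, and we apply Lemma 5 with this pairing as $M$. This merges all cycles that met the arm part and leaves the other cycles unchanged. Afterward, each arm part lies in a single cycle.

Every cycle meets an arm part, because the leaf layer contains no chosen cycle and every node of the root layer is joined to an entry. An inner node of color $+1$ connects the two parts for $A_d$, and one of color $-1$ connects the two parts for $A_{-d}$. A two-node path connects a part of the first kind with one of the second. Hence there is only one cycle, and it is a Hamilton cycle.

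Together with Lemma 1, this proves hardness of both problems. The skeleton of $G_0$ is the join of a clique and a tree, and every later vertex is joined to a clique. So the skeleton of $G_3$ is chordal. Moreover, $G_3$ is extendable and has no v-structures. Meek's rules turn it into an MPDAG with the same extensions. ∎

In particular, computing the smallest SHD bound with which a given PDAG can be enumerated is NEXP-hard, although this bound never exceeds three. The next consequence needs no complexity assumption.

**Corollary 1.** *There is an $\eta>0$ such that no nondeterministic algorithm decides the existence of a Gray code for PDAGs in time $O(2^{n^\eta})$. The problem lies in neither NP nor coNP.*

*Proof.* By the nondeterministic time hierarchy (Seiferas, Fischer, and Meyer 1978), some language in NEXP is not decidable nondeterministically in time $O(2^\ell)$ on inputs of length $\ell$. Its reduction to our problem produces $O(\ell^c)$ vertices for a constant $c$, so $\eta=1/(2c)$ works. In particular, the problem is not in NP. If it were in coNP, then NP ⊆ NEXP ⊆ coNP. This would give NP = coNP and put the problem in NP. ∎

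We can also ask how hard it is to produce a Gray code that is known to exist. A *generator of size $p$* consists of a start state of at most $p$ bits and a Boolean circuit with at most $p$ gates that computes the next state. Designated bits hold an orientation and signal output and termination. The generator may depend arbitrarily on the PDAG, and its delay is unrestricted.

**Corollary 2.** *Unless PSPACE = NEXP, for every polynomial $p$ there is an MPDAG that has a Gray code, but none that is output by a generator of size $p(n)$.*

*Proof.* If some polynomial $p$ always sufficed, we could try all generators of size $p(n)$ in polynomial space. A generator that terminates does so within $2^{p(n)}$ steps. By repeated simulation, we check that it outputs only extensions, outputs each exactly once, and reverses one edge between outputs. This would put the problem of Theorem 2 in PSPACE. ∎

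## 7 Conclusion

Three reversals per step always suffice to enumerate the extensions of a PDAG, whereas recognizing when one suffices is NEXP-complete. The worst-case bound of Wienöbst et al. (2023) therefore cannot be refined to an efficiently computable optimum for each PDAG.

Background knowledge is essential to our construction: the directed edges in Lemma 4 make a gadget's choices available only when its handle occurs. We leave open whether NEXP-hardness also holds for full MECs, and whether it holds for distance two.

## Appendix A: Deferred Proofs

### A.1 Section 3

*Proof of Lemma 1.* We reduce from Fact 3. Number the tiles $1,\dots,q$, and write the cells as strings $c\in\{0,1\}^{2r}$. Use Boolean variables $p_{c,\tau}$ and $o_{c,\tau}$ with the following clauses:

- for each cell, $o_{c,1}$, $\neg o_{c,q+1}$, and $\neg o_{c,\tau}\vee p_{c,\tau}\vee o_{c,\tau+1}$ for $1\le\tau\le q$;
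- $p_{c,\tau}$ whenever tile $\tau$ is prescribed at $c$;
- $\neg p_{c,\tau}\vee\neg p_{c',\tau'}$ whenever $c'$ is the horizontal or vertical successor of $c$ and the pair $(\tau,\tau')$ is forbidden in that direction.

The clauses of the first kind can be satisfied iff each cell has at least one true variable $p_{c,\tau}$. So the formula is satisfiable iff a tiling exists.

Group the clauses of the last kind by the number of trailing ones in the incremented coordinate. Then all clauses fall into polynomially many *families* of the following form. A family $\phi$ has a subcube $X_\phi$ and one clause for every $c\in X_\phi$. Each literal $l$ of the family has a sign, a *name* $\nu_l$ (one of $p_\tau$ or $o_\tau$), and a *mask* $\mu_l$ supported on the fixed coordinates of $X_\phi$. It refers to the variable with name $\nu_l$ at the cell $c\oplus\mu_l$.

Our cube has the $2r$ cell coordinates and further coordinates called *flags*. There is one flag for each name, one for each family, one for each literal of each family, and three more flags $\alpha,\beta,\gamma$. We write a point as a cell together with its set of raised flags. The variable with name $\nu$ at $c$ is represented by $(c,\{\nu\})$. The clause of $\phi$ at $c$ is represented by four *corners* $(c,\{\phi\}\cup J)$, with $J\subseteq\{\alpha,\beta\}$.

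Assign distinct sets $J_l\subseteq\{\alpha,\beta\}$ to the literals of $\phi$, such that $|J_l|+|\mu_l|$ is even iff $l$ is positive. Here $|\mu_l|$ is the number of ones. This is possible because each parity is available twice, and the clauses with three literals have zero masks and mixed signs.

For each literal $l$ and each $c\in X_\phi$, define a *route* from $(c\oplus\mu_l,\{\nu_l\})$ to $(c,\{\phi\}\cup J_l)$. It first raises the flag $l$. It then flips $\nu_l$, $\phi$, the flags in $J_l$, and the bits of $\mu_l$ in a fixed order. Finally, it lowers $l$. Its length is even iff $l$ is positive. An inner point determines $l$ by its flags and $c$ by its free cell coordinates, so the routes are internally disjoint.

We impose three kinds of requirements.

1. Every edge of a route contains both labels $0$ and $1$.
2. At every corner not assigned to a literal, the edge in direction $\gamma$ contains both labels $0$ and $2$.
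3. Among the four corners of every clause, the label $1$ occurs.

As $c$ ranges over $X_\phi$, the edges at a fixed position of the routes for $l$ are exactly the edges of one direction in a subcube. So requirement 1 takes two rules per literal and position. Likewise, requirement 2 takes two rules per unused corner of a family, and requirement 3 takes one rule per family.

In a solution, the labels $0$ and $1$ alternate along each route. Call a variable true iff its point has label $1$. Then the corner of a literal has label $1$ iff the literal is true, and unused corners never have label $1$. Hence all clauses are satisfied.

Conversely, given a satisfying assignment, label the variable points by their truth values and alternate along the routes. Give label $2$ to the $\gamma$-neighbors of unused corners and label $0$ to all remaining points. This is a solution. ∎

### A.2 Section 4

*Proof of Lemma 4.* We first attach a single gadget $A$ at a handle $(S,u)$. By induction on $A$, we construct a supergraph of $G$ with these properties.

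- Its extensions correspond to pairs $(D,\alpha)$, where $D$ is an extension of $G$, $\alpha\in A$, and $\alpha$ is the root unless $\mathit{Pa}_D(u)=S$.
- Two pairs are adjacent iff they agree in one component and are adjacent in the other.
- Every vertex of $G$ has the same parents as in $D$, except that $u$ gains new parents exactly when $\alpha$ is not the root.

For $\bullet$, nothing is needed. For $A\vee B$, attach $A$ and then $B$ at $(S,u)$. By the third property, $B$ is available only when the coordinate in $A$ is the root, as required.

For $A\star B$, add a vertex $z$ with directed edges from all of $S$ and an undirected edge to $u$. Since $S+u$ is a clique, the skeleton stays chordal and no v-structure arises. Every extension $D$ of $G$ can be completed by $u\to z$.

The choice $z\to u$ is possible iff $\mathit{Pa}_D(u)=S$. Indeed, a parent of $u$ outside $S$ would create a v-structure, and a child of $u$ in $S$ would create a cycle. If $\mathit{Pa}_D(u)=S$, we can insert $z$ directly before $u$ in a topological order, and all parent sets remain cliques. (In the terminology of partial cubes, this step is a peripheral expansion of the flip graph.)

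The three conditions $z\to u$, $\mathit{Pa}(z)=S$, and $\mathit{Pa}(u)=S+z$ are now equivalent. Attach $A$ at $(S,z)$, which leaves the parents of $u$ unchanged. Then attach $B$ at $(S+z,u)$. Each extension with $z\to u$ is thereby replaced by a copy of $A\,\square\,B$, and the extension with $u\to z$ serves as the new root. All three properties follow.

For several handles, attach the gadgets one after another. By the third property, the gadget at $(S,u)$ is available exactly when $\mathit{Pa}_D(u)=S$. Reversing $uv$ changes the parent sets of $u$ and $v$ and no others, which gives the stated adjacency. The construction adds one vertex per operation $\star$. ∎

### A.3 Section 5

*Proof of Lemma 9.* Generate a node of $F^-$ letter by letter, maintaining a state with three entries:

- the current prefix set $P$;
- the probe whose interval is open, if any;
- a status, which is "undecided", "wall", or the first active probe.

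When no interval is open, a probe of a set $S\supsetneq P$ may open one. Then only letters of $S$ are appended until the prefix set equals $S$, at which point the interval closes. The status is fixed by whichever happens first: reaching a bad prefix set or opening an interval. This gives an acyclic automaton with polynomially many states. Its complete runs correspond bijectively to the extensions of $G_1$. Membership in $W$ or $B_s^-$ is given by the status, and membership in $Q_s$ means that $s$ opens its interval at the start.

The gadget of each appended letter is determined by the transition. To compute sizes, weight the transition by the number of nodes of this gadget and sum over the runs by dynamic programming.

For color sums, use the gadget's weight instead, together with a sign. The distance of $D$ from $D_0$ is the sum of three quantities: the distance in $T$ between their tree letters, the number of covered letters, and the number of edges between letters that are oriented against $D_0$. The contribution of an appended letter to each quantity depends only on the transition. So the sign also factors over the run. ∎
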